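\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\alg}{\texttt{KL-RSSR}}

\title{Optimizing Sharpe Ratio in Multi-Armed Bandits:\\ Regret within $O(\log\log n)$ of Optimal, without Bounded Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized square Sharpe ratio (RSSR) of an arm is $\mu^2/(L+\sigma^2)$. Khurshid, Abdulla and Ghatak gave an $O(\log n)$ regret bound for maximizing it with bounded, independent rewards and $L>0$. Later work attained the optimal coefficient of $\log n$, with error $o(\log n)$, for light-tailed arms with bounded densities. We analyze one anytime policy, \alg, which needs no bound on the rewards or their moments and allows $L=0$. First, we prove an explicit finite-time regret bound that depends only on the RSSRs and the kurtoses of the sub-optimal arms. It holds for dependent rewards with constant conditional mean and variance, and we also obtain the optimal coefficient of $\log n$ in that model. Second, on every independent instance with finite fourth moments, no policy with a uniform polylogarithmic guarantee beats \alg\ by more than $O(\log\log n)$. Third, we show that the optimal regret is $c_1\log n+c_2\sqrt{\log n}+o(\sqrt{\log n})$ and identify both coefficients. In contrast to mean maximization, $c_2$ can be positive, already for two arms with two positive reward values.
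\end{abstract}

\section{Introduction}

In a multi-armed bandit, a player repeatedly chooses one of $K$ arms and sees only the reward of that arm. When the arms are investment strategies, they are usually compared by their Sharpe ratio (SR), the mean return per unit of standard deviation. Khurshid, Abdulla and Ghatak \cite{KAG} proposed the regularized square SR (RSSR) as a bandit objective. Their main theorem is a logarithmic regret bound for an index policy, \texttt{UCB-RSSR}. It assumes bounded, independent rewards and diverges as the regularizer tends to zero. They leave dependent returns as future work.

We remove boundedness and regularization, and relax independence to a martingale condition. For independent rewards we determine the best possible regret up to an additive $O(\log\log n)$.

\subsection{Main Technical Challenges}
\begin{itemize}
\item One outlier can ruin the sample SR of the best arm. Without bounded rewards, the index cannot simply be centered at that estimate.
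\item The laws whose RSSR exceeds a given level do not form a convex set. A sub-optimal arm may have several closest alternatives, and the player must reject all of them.
\item An error of $O(\log\log n)$ is much smaller than the fluctuations of the number of pulls, which are typically of order $\sqrt{\log n}$. We therefore express the upper and lower bounds through the same random walks and compare them before taking limits.
\end{itemize}

\subsection{Related Work}
\textbf{On bandit algorithms for the SR:} Cassel, Mannor and Zeevi \cite{CMZ} treat a regularized SR as one of a family of risk criteria. After \cite{KAG}, Shah, Khurshid and Ghatak \cite{SKG} gave order-optimal bounds for a mean-to-variance ratio with Gaussian arms. The strongest result we know is due to Chang \cite{Chang}. For continuous risk functionals, including the SR, he shows that nonparametric Thompson sampling matches the lower bound of \cite{BK,CT} up to $o(\log n)$. The rewards there are independent, with bounded densities and bounded or sub-Gaussian tails. Atoms and heavy tails are left open. For the RSSR we cover both, and we reduce the error to $O(\log\log n)$.

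\textbf{On divergence-based indices:} The design of our index is not new. It follows empirical KL-UCB \cite{Cappe} in the form of Agrawal, Juneja and Koolen \cite{AJK}. That form combines the duality of Honda and Takemura \cite{HT} with a universal-portfolio martingale \cite{CO}. See also \cite{Ramdas} for a general link between optimal mean regret and e-processes. A minimum over an auxiliary scalar was used for CVaR in \cite{AKJ}. We obtain such a scalar from the regression of the constant $1$ on returns \cite{BJ}. A scale-free policy for the mean is given in \cite{Lat}, but it needs a known bound on the kurtosis.

\textbf{On second-order terms:} For the mean of bounded rewards, the correction to the logarithmic term is $O(\log\log n)$ \cite{HT,GMS}. Deep and Agrawal \cite{DA} prove central limit theorems for the corresponding statistic and stopping time. Square-root corrections given by a Gaussian maximum are classical in sequential tests of finitely many equidistant hypotheses \cite{DTV}, and Gaussian extrema describe sample optimization problems with several minimizers \cite{Shapiro}. Our $\sqrt{\log n}$ term has the same cause.

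\subsection{Contributions and organisation}
\begin{itemize}
\item Section~\ref{sec:problem} states the model and the benchmarks.
\item Section~\ref{sec:alg} gives a confidence bound, the policy, and its regret for unbounded and dependent rewards (Theorems~\ref{th:bound} and~\ref{th:regret}).
\item Section~\ref{sec:opt} proves optimality up to $O(\log\log n)$ (Theorem~\ref{th:opt}) and the two-term expansion (Theorem~\ref{th:exp}).
\item Section~\ref{sec:ex} solves an instance of the original bounded model in which the second term is positive. All proofs are in the appendices.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

The player knows $L\ge0$ and a set $I$ containing the rewards. Either $I=[l,u]$, or $I=\R$ when no bound is known. We write $Pf=\int f\,dP$. A law $P$ on $I$ is \emph{admissible} if it has finite variance, $L+\sigma^2(P)>0$, and it is not a point mass at an endpoint of $I$. The last condition can always be met by enlarging $I$. The RSSR of $P$ is
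\[
\gamma^2(P)=\frac{\mu(P)^2}{L+\sigma^2(P)}.
\]

In the \emph{dependent model}, arm $i$ has an unknown convex set $\mathcal C_i$ of admissible laws, all with mean $\mu_i$ and variance $\sigma_i^2$. Whenever the arm is pulled, the conditional law of its reward given the whole past belongs to $\mathcal C_i$. An adversary may choose this law adaptively. The \emph{independent model} is the case $\mathcal C_i=\{\nu_i\}$. Put
\[
\gamma_i^2=\frac{\mu_i^2}{L+\sigma_i^2},\qquad \gamma_*^2=\max_i\gamma_i^2,\qquad \Delta_i=\gamma_*^2-\gamma_i^2,\qquad
k_i=\sup_{P\in\mathcal C_i}\frac{P(X-\mu_i)^4}{(L+\sigma_i^2)^2}.
\]

\subsection{Regret and regular policies}
Let $s_i(n)$ be the number of pulls of arm $i$ in $n$ rounds. As in \cite{KAG}, the regret of a policy $\pi$ is $\mathcal R_\pi(n)=\sum_i\Delta_i\E_\pi s_i(n)$.

For an independent instance with a sub-optimal arm, let
\[
\Xi=2+\max_{j:\Delta_j>0}\frac1{\Delta_j}+\max_j\Big(\nu_jX^4+\frac1{L+\sigma_j^2}\Big).
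\]
A policy, which may be randomized and may know $n$, is \emph{regular} if there is a constant $c$ such that
\begin{equation}\label{eq:regular}
\sum_{j:\Delta_j>0}\E_\pi s_j(n)\le(\Xi\log(en))^{c}
\end{equation}
for all $n$ and all independent instances with $\Xi<\infty$. The constant may depend on $\pi,K,I,L$. Thus any guarantee that is polynomial in $\log n$ and the instance parameters qualifies. A uniformity condition of this kind is also used for the second-order lower bound in \cite{GMS}.

\subsection{Benchmarks}
With $\mu_{i,4}$ the fourth central moment, Theorem 5 of \cite{KAG} states the regret bound
\begin{equation}\label{eq:source}
\sum_{i:\Delta_i>0}\max\Big\{\frac{18\log n}{L^2},\frac{8\log n}{\Delta_i(\mu_{i,4}+(\sigma_i^2+L)^2)}\Big\}+\Big(1+\frac{\pi^2}3\Big)\sum_i\Delta_i .
\end{equation}
Its constants cannot be right for all $[l,u]$ (Remark~\ref{rem:scale}), so we compare with its order. The first-order benchmark \cite{BK,CT,Chang} is $\E s_i(n)=(1+o(1))\log n/D(\nu_i)$, where
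\[
D(P)=\inf\{\KL(P,Q):Q\text{ admissible},\ \gamma^2(Q)>\gamma_*^2\}.
\]

\section{Maximizing SR: \alg}\label{sec:alg}

For $a\in\R$ let $h_a(x)=(1-ax)^2+La^2$. Minimizing a quadratic gives
\begin{equation}\label{eq:var}
\min_a Ph_a=\frac1{1+\gamma^2(P)},\qquad\text{attained at } a=\frac{\mu(P)}{L+PX^2}.
\end{equation}
So a large RSSR means that some nonnegative function $h_a$ has a small mean. Such a claim can be tested without tail assumptions.

Let $m_a=\min_I h_a$ if $I=[l,u]$, and $m_a=La^2$ if $I=\R$. For a level $r>0$ put $\ell=1/(1+r)$ and $A_r=\{a:m_a<\ell\}$. For $a\in A_r$ and $\lambda\in[0,1]$ define the nonnegative functions
\[
q_a=\frac{h_a-m_a}{\ell-m_a},\qquad f_{a,\lambda}=1-\lambda+\lambda q_a .
\]
If $X_{i,1},X_{i,2},\dots$ are the successive rewards of arm $i$, set
\[
Z_{i,s}(r)=\inf_{a\in A_r}\ \max_{0\le\lambda\le1}\ \sum_{j=1}^s\log f_{a,\lambda}(X_{i,j}),\qquad \inf\emptyset=\infty .
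\]

\begin{theorem}[\textbf{Bound}]\label{th:bound}
In the dependent model, for any policy, any arm with $\gamma_i^2>0$ and any $x\ge0$,
\[
\Pp\big(\exists t:\ Z_{i,s_i(t)}(\gamma_i^2)>x+\log(s_i(t)+1)\big)\le e^{-x}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:bound}.\end{proof}

\subsection{\alg\ Algorithm}
As $r$ grows, $A_r$ shrinks and each $q_a$ increases. Hence $Z_{i,s}(r)$ is nondecreasing in $r$. With $\beta_t=\log t+2\log\log(et)$, the confidence set
\begin{equation}\label{eq:set}
\Gamma_i(t)=\{r>0:\ Z_{i,s_i(t-1)}(r)\le\beta_t+\log(s_i(t-1)+1)\}
\end{equation}
is an initial segment of $(0,\infty)$. These sets are therefore nested. Algorithm~\ref{alg:main} maximizes the index $\sup\Gamma_i(t)$, and breaks ties in favor of sets that contain their supremum.

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\textbf{Input}: $K,L,I$
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
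\STATE Form $\Gamma_i(t)$ from \eqref{eq:set} for each arm $i$.
\STATE Play an arm whose set is largest under inclusion, and record its reward.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Regret}]\label{th:regret}
Run \alg\ in the dependent model, and let $i$ be a sub-optimal arm with $k_i<\infty$.
\begin{enumerate}
\item[(a)] For all $n\ge1$,
\[
\E s_i(n)\le 96\,(4+k_i)\,\gamma_*^2(1+\gamma_*^2)\,\frac{\log(en)}{\Delta_i^2}.
\]
\item[(b)] $\displaystyle\limsup_{n\to\infty}\frac{\E s_i(n)}{\log n}\le\frac1{\inf_{P\in\mathcal C_i}D(P)}$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices~\ref{app:finite} and~\ref{app:dep}.\end{proof}

Part (a) replaces \eqref{eq:source} by
\[
\mathcal R_{\alg}(n)\le96\,\gamma_*^2(1+\gamma_*^2)\log(en)\sum_{i:\Delta_i>0}\frac{4+k_i}{\Delta_i}.
\]
Neither $1/L$ nor the range of the rewards appears, and the optimal arm needs only a finite variance. Since $\gamma_*^2\le\Xi^2$ and $k_i\le16\Xi^3$ on independent instances, \alg\ is regular. The constant in (b) is optimal for the dependent model: the adversary may draw independently from any $P\in\mathcal C_i$, and Theorem~\ref{th:exp}(b) below then applies whenever all arms have finite fourth moments.

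\section{Optimality of \alg}\label{sec:opt}

This section concerns the independent model. The next theorem is our main result.

\begin{theorem}[\textbf{Optimality}]\label{th:opt}
Fix any independent instance with finite fourth moments and any regular policy $\pi$. There is a constant $C$ such that, for every sub-optimal arm $i$ and all $n\ge3$,
\[
\E_{\alg}\,s_i(n)\le\E_\pi s_i(n)+C\log\log n .
\]
Consequently $\mathcal R_{\alg}(n)\le\mathcal R_\pi(n)+O(\log\log n)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:opt}.\end{proof}

The competitor $\pi$ may be tailored to the instance. No density, uniqueness or curvature condition is imposed. To evaluate the optimal regret we use the dual form of $D$. From now on $q_a$ and $f_{a,\lambda}$ are taken at level $r=\gamma_*^2$, and $A=A_r$.

\begin{lemma}\label{lem:dual}
Let $\nu$ be admissible with $\gamma^2(\nu)<\gamma_*^2$. For $a\in A$, the function $\lambda\mapsto\nu\log f_{a,\lambda}$ has a unique maximizer $\lambda_a$. Put $\psi_a=\log f_{a,\lambda_a}$ and $J(a)=\nu\psi_a$. Then $D(\nu)=\min_{a\in A}J(a)\in(0,\infty)$, and the set $A^*$ of minimizers is compact.
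\end{lemma}
\begin{proof} See Appendix~\ref{app:dual}.\end{proof}

Let $(G_a)_{a\in A^*}$ be the centered Gaussian process with covariance $\mathrm{Cov}_\nu(\psi_a,\psi_{a'})$, and define
\[
w(\nu)=\sup_{F\subset A^*\text{ finite}}\E\max_{a\in F}G_a .
\]
These $\psi_a$ all have the same mean. Hence $w(\nu)>0$ if and only if two of them differ with positive $\nu$-probability.

\begin{theorem}[\textbf{Expansion}]\label{th:exp}
Let $i$ be a sub-optimal arm of an independent instance. Then $w(\nu_i)<\infty$. Put
\[
N_i(n)=\frac{\log n}{D(\nu_i)}+\frac{w(\nu_i)}{D(\nu_i)^{3/2}}\sqrt{\log n}.
\]
\begin{enumerate}
\item[(a)] With no assumption beyond admissibility, $\E_{\alg}\,s_i(n)\le N_i(n)+o(\sqrt{\log n})$.
\item[(b)] If all arms have finite fourth moments, every regular policy has $\E_\pi s_i(n)\ge N_i(n)-o(\sqrt{\log n})$.
\end{enumerate}
In the setting of (b), therefore, $\mathcal R_{\alg}(n)=\sum_{i:\Delta_i>0}\Delta_iN_i(n)+o(\sqrt{\log n})$.
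\end{theorem}
\begin{proof} See Appendix~\ref{app:exp}.\end{proof}

\section{A Numerical Example}\label{sec:ex}

The second term occurs within the model of \cite{KAG}, with bounded positive rewards and $L>0$. Let $\mathrm{kl}$ denote the Bernoulli divergence.

\begin{proposition}\label{prop:ex}
Let $I=[1/2,1]$, $L=1/90$ and $P_p=(1-p)\delta_{1/2}+p\delta_1$. Take $\nu_1=P_{0.6}$ and $\nu_2=P_p$ with $p=\log(9/4)/\log(27/2)\approx0.31$. Then arm 2 is sub-optimal, and
\[
D(\nu_2)=\mathrm{kl}(p,0.1)=\mathrm{kl}(p,0.6),\qquad w(\nu_2)=\sqrt{\frac{p(1-p)}{2\pi}}\,\log\frac{27}2 .
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:ex}.\end{proof}

Numerically, $N_2(n)\approx5.9\log n+6.9\sqrt{\log n}$. Arm 2 could be the best arm in two ways, by having a higher mean or a lower variance. The player has to wait for the slower of two tests.

\begin{remark}\label{rem:scale}
Multiply the rewards and $I$ in this example by $c$, and $L$ by $c^2$. This leaves $\Delta_2$ and $D(\nu_2)$ unchanged, but divides the coefficient of $\log n$ in \eqref{eq:source} by $c^4$. A policy satisfying \eqref{eq:source} on all instances in $[c/2,c]$ would be regular, which contradicts Theorem~\ref{th:exp}(b) for large $c$. So \eqref{eq:source} cannot hold as stated for arbitrary $[l,u]$.
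\end{remark}

\section{Conclusion and Future work}

One policy achieves logarithmic RSSR regret without bounded rewards, regularization or independence. On independent instances with finite fourth moments it is optimal among regular policies up to $O(\log\log n)$, and the optimal regret can contain a term of order $\sqrt{\log n}$. We have not optimized the $\log\log n$ term or the cost of computing the index. Our dependent model keeps the conditional variance constant, so volatility clustering remains open.

\appendix

\section{Proof of Theorem~\ref{th:bound}}\label{app:bound}

For $a\ne0$, the unique minimizer of $h_a$ on $I$ is the point $x_a\in I$ nearest to $1/a$, and $h_a(x_a)=m_a$.

Take $r=\gamma_i^2$ and let $a\neq0$ be the minimizer in \eqref{eq:var}. Then $Ph_a=\ell$ for all $P\in\mathcal C_i$. If $m_a=\ell$, then $P=\delta_{x_a}$. Admissibility would give $L>0$ and $\mu_i=x_a=1/a$, whereas \eqref{eq:var} gives $1/a=\mu_i+L/\mu_i$. Hence $a\in A_r$ and $Pq_a=1$. It follows that
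\[
M_t=\int_0^1\prod_{j\le s_i(t)}f_{a,\lambda}(X_{i,j})\,d\lambda
\]
is a nonnegative martingale with $M_0=1$. A product of $s$ such factors is a nonnegative combination of the functions $\lambda^k(1-\lambda)^{s-k}$. Each of these is at most $\binom sk^{-1}$, which is $s+1$ times its integral. Thus $Z_{i,s_i(t)}(r)\le\log M_t+\log(s_i(t)+1)$, and Ville's inequality finishes the proof. \qed

\medskip\noindent\textbf{Notation for the remaining proofs.} Fix a sub-optimal arm $i$ and drop its index from $\mathcal C,\nu,\mu,\sigma,\Delta$ and $X_{i,j}$. Put $r=\gamma_*^2$ and $b=\log n$. The set $A$ is open, and it is nonempty by the argument above. Write
\[
Z_s^a=\max_\lambda\sum_{j\le s}\log f_{a,\lambda}(X_j),\qquad Z_s=\inf_{a\in A}Z_s^a .
\]
To define all the $X_j$, keep pulling arm $i$ after round $n$. Given $X_1,\dots,X_{j-1}$, the law of $X_j$ is a mixture of members of $\mathcal C$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $s$.

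By Theorem~\ref{th:bound}, the set $\Gamma(t)$ of a fixed optimal arm misses $r$ with probability at most $e^{-\beta_t}$, and $\sum_te^{-\beta_t}\le2$. In any other round, \alg\ can pull arm $i$ only if $r\in\Gamma_i(t)$. Each value of $s_i(t-1)$ occurs at no more than one pull of arm $i$. Therefore
\begin{equation}\label{eq:red}
\E_{\alg}\,s_i(n)\le2+\sum_{s=0}^{n-1}\Pp\big(Z_s\le\beta_n+\log(s+1)\big).
\end{equation}

\section{Proof of Theorem~\ref{th:regret}(a)}\label{app:finite}

\textbf{Normalization.} Let $v=L+\sigma^2$, $y=(x-\mu)/\sqrt v$, $\delta=\Delta/(1+r)$ and $\phi_0=\arctan(\mu/\sqrt v)$. For $P\in\mathcal C$ we have
\[
H_a:=Ph_a=(1-a\mu)^2+a^2v>\ell .
\]
Define $\phi$ by $(\cos\phi,\sin\phi)=(1-a\mu,a\sqrt v)/\sqrt{H_a}$. Then $H_a^{-1/2}=\sqrt{1+\gamma_i^2}\,\cos(\phi-\phi_0)$. Since $\ell(1+\gamma_i^2)=1-\delta$, the function $(h_a-\ell)/H_a$ equals
\[
g_\phi=(\cos\phi-y\sin\phi)^2+\frac Lv\sin^2\phi-(1-\delta)\cos^2(\phi-\phi_0).
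\]
This formula has period $\pi$ in $\phi$. For every $\phi$,
\begin{gather}
-1\le g_\phi\le2+y^2,\qquad |\partial_\phi g_\phi|\le2+L/v+y^2,\label{eq:g}\\
d_\phi:=Pg_\phi=1-(1-\delta)\cos^2(\phi-\phi_0)\ge\max\{\delta,\sin^2(\phi-\phi_0)\}.\label{eq:d}
\end{gather}

\textbf{One observation.} Let $z=Py^2=1-L/v\in[0,1]$. We have
\[
g_\phi-d_\phi=\sin\phi\,\big(-2y\cos\phi+(y^2-z)\sin\phi\big).
\]
By Cauchy--Schwarz, $\mathrm{Var}_P\,g_\phi\le(4z+k_i-z^2)\sin^2\phi\le(3+k_i)\sin^2\phi$. Put $\varrho=r/\Delta\ge1$. Then $\sin^2\phi_0\le r/(1+r)=\varrho\delta$, so by \eqref{eq:d},
\[
\sin^2\phi\le2\sin^2\phi_0+2\sin^2(\phi-\phi_0)\le4\varrho d_\phi .
\]
With $B=4(4+k_i)\varrho\ge16$ and $d_\phi\le1$, this gives $Pg_\phi^2\le(13+4k_i)\varrho d_\phi\le(B-3)d_\phi$. Let $\tau=1/(2B)$. From $1/(1+x)=1-x+x^2/(1+x)$ and $g_\phi\ge-1$,
\begin{equation}\label{eq:theta}
P\frac1{1+\tau g_\phi}\le1-\tau d_\phi+\frac{\tau^2(B-3)d_\phi}{1-\tau}\le1-\frac{\tau\delta}2\le e^{-\theta},
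\qquad\theta:=\frac{\Delta^2}{16(4+k_i)r(1+r)} .
\end{equation}

\textbf{Uniformity in $\phi$.} For $a\in A$ we have $1+\tau g_\phi=f_{a,\lambda}$ with $\lambda=\tau(\ell-m_a)/H_a\in[0,1]$. So $Z_s\ge\min_\phi V_s(\phi)$, where $V_s(\phi)=\sum_{j\le s}\log(1+\tau g_\phi(X_j))$.

By \eqref{eq:g}, for $s\le n$ the Lipschitz constant of $V_s$ has mean at most $3n\tau/(1-\tau)\le3n/31$. Take $n^2$ equally spaced angles modulo $\pi$, so that every angle is within $\pi/(2n^2)$ of one of them. By Markov's inequality, their minimum exceeds $\min_\phi V_s$ by more than $1$ with probability at most $1/n$. Also $\E e^{-V_s(\phi)}\le e^{-s\theta}$ by \eqref{eq:theta}, and $\beta_n+\log(s+1)\le4b$ for $s<n$. A union bound gives
\begin{equation}\label{eq:tail}
\Pp\big(Z_s\le\beta_n+\log(s+1)\big)\le\frac1n+\min\{1,e^{6b+1-s\theta}\},\qquad s<n .
\end{equation}
The minima sum to at most $1+(6b+2)/\theta$. By \eqref{eq:red} and $\theta\le1$,
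\[
\E s_i(n)\le4+(6b+2)/\theta\le6(b+1)/\theta .
\]
This is the stated bound. \qed

\section{Auxiliary lemmas and proof of Lemma~\ref{lem:dual}}\label{app:dual}

The map $a\mapsto m_a$ is locally Lipschitz. So, for $a,a'$ in a fixed compact subset of $A$,
\begin{equation}\label{eq:lip}
q_a(x)\le C(1+x^2),\qquad|q_a(x)-q_{a'}(x)|\le C|a-a'|(1+x^2).
\end{equation}
We also use the identity
\begin{equation}\label{eq:shrink}
f_{a,(1-\eta)\lambda}=\eta+(1-\eta)f_{a,\lambda}.
\end{equation}

\begin{lemma}\label{lem:loc}
Suppose that $k_i<\infty$ or that $\mathcal C$ is a single law. For each $T>0$ there is a compact $A_0\subset A$ such that $P\log f_{a,1/2}\ge T$ for all $P\in\mathcal C$ and $a\in A\setminus A_0$, and
\[
\Pp\Big(\inf_{a\in A\setminus A_0}Z_s^a<Ts\Big)\le Ce^{-cs}.
\]
\end{lemma}
\begin{proof}
Relations \eqref{eq:g} and \eqref{eq:d} need only finite variance. In both cases we can choose $R$ with $P[(2+y^2)\mathbf 1_{|y|>R}]\le\delta/4$ for all $P\in\mathcal C$. Let $E_\phi=\{|y|\le R,\ g_\phi\ge\delta/2\}$. Then
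\[
\delta\le Pg_\phi\le\delta/4+\delta/2+(2+R^2)P(E_\phi),
\]
so $P(E_\phi)\ge p_0:=\delta/(8+4R^2)$. By \eqref{eq:g}, there is a finite family of these sets such that every $g_\phi$ is at least $\delta/4$ on one of them. By Azuma--Hoeffding, with probability at least $1-Ce^{-cs}$ each set of the family contains at least $sp_0/2$ of $X_1,\dots,X_s$.

Let $A_0=\{a:H_a\le M(\ell-m_a)\}$. It is a compact subset of $A$, because $H_a$ is positive and tends to infinity with $|a|$. For $a\in A\setminus A_0$, the function $f_{a,1/2}=1+g_\phi H_a/(2(\ell-m_a))$ is at least $1/2$ everywhere, and at least $M\delta/8$ on one set of the family. It suffices to choose $M$ with $(p_0/2)\log(M\delta/8)\ge T+\log2$.
\end{proof}

\begin{lemma}\label{lem:psi}
In the setting of Lemma~\ref{lem:dual}, $\lambda_a$ exists and is unique, $0<J(a)<\infty$, and
\begin{equation}\label{eq:foc}
\nu e^{-\psi_a}\le1\ \text{ (with equality if $\lambda_a<1$)},\qquad \nu(q_ae^{-\psi_a})=1.
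\end{equation}
The maps $a\mapsto\lambda_a$ and $a\mapsto\psi_a\in L^1(\nu)$ are continuous, and $\nu e^{|\psi_a|}$ is bounded on compact subsets of $A$.
\end{lemma}
\begin{proof}
Let $\Phi_a(\lambda)=\nu\log f_{a,\lambda}$. It is continuous from $[0,1]$ to $[-\infty,\infty)$, with $\Phi_a(0)=0$ and $\Phi_a'(0)=\nu q_a-1>0$. It is strictly concave because $q_a$ is not a.s.\ equal to $1$. So the maximizer is unique and positive, and $0<J(a)<\infty$.

On $(0,1)$ we have $\lambda\Phi_a'(\lambda)=1-\nu(1/f_{a,\lambda})$. If $\lambda_a<1$, this gives $\nu e^{-\psi_a}=1$. The second identity then follows from $(1-\lambda_a+\lambda_aq_a)e^{-\psi_a}=1$. If $\lambda_a=1$, then $\Phi_a'\ge0$ and Fatou's lemma gives $\nu e^{-\psi_a}\le1$, while $q_ae^{-\psi_a}=1$ a.s. In both cases $\nu e^{|\psi_a|}\le1+\nu q_a$.

Finally, suppose $a_k\to a$ and $\lambda_{a_k}\to\lambda^\circ$. For $\lambda<1$, \eqref{eq:lip}, dominated convergence and the reverse Fatou lemma give
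\[
\Phi_a(\lambda)=\lim\Phi_{a_k}(\lambda)\le\limsup J(a_k)\le\Phi_a(\lambda^\circ).
\]
So $\lambda^\circ=\lambda_a$. Hence $\psi_{a_k}\to\psi_a$ a.s., and in $L^1(\nu)$ by the exponential moment bound.
\end{proof}

\begin{lemma}\label{lem:alt}
Let $\nu$ be as in Lemma~\ref{lem:dual} and let $A_0\subset A$ be compact. There are $c,C$ such that, for all small $\eta>0$ and all $a\in A_0$, some admissible law $Q$ satisfies
\[
Q\ge(1-\eta)e^{-\psi_a}\nu,\qquad\gamma^2(Q)\ge r+c\eta,\qquad L+\sigma^2(Q)\ge c .
\]
Moreover $QX^4\le\nu X^4+Ca^{-4}$ if $a\ne0$, and $QX^4\le\nu X^4+\eta^{-8}$ if $a=0$.
\end{lemma}
\begin{proof}
By \eqref{eq:foc}, the measure $(1-\eta)e^{-\psi_a}\nu$ has mass less than one. We put the missing mass at a single point.

If $a\ne0$, use the point $x_a$, where $q_a$ vanishes. Then $Qq_a=1-\eta$, that is, $Qh_a=\ell-\eta(\ell-m_a)$. For bounded $I$ the moment bound is clear. For $I=\R$ it holds because $x_a=1/a$ and $\psi_a\ge0$ on $|x|\ge2/|a|$. The same reasoning shows $QX^2<\infty$.

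The case $a=0$ occurs only for $I=\R$, and then $e^{-\psi_0}=\ell$. Use the point $\eta^{-2}$. The moment bound is immediate, and
\[
Qh_{\eta^2}=(1-\eta)\ell\,\nu(1-\eta^2X)^2+L\eta^4=\ell-\eta\ell+O(\eta^2).
\]

In both cases \eqref{eq:var} gives $\gamma^2(Q)\ge r+c\eta$. By \eqref{eq:lip}, $Q\ge c(1+x^2)^{-1}\nu$, so $Q$ is not a point mass at an endpoint. If $L=0$, then $\nu$ is not a point mass, and $\sigma^2(Q)\ge c\inf_z\nu[(X-z)^2/(1+X^2)]>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
By Lemma~\ref{lem:psi}, $J$ is continuous and positive. Lemma~\ref{lem:loc}, with $\mathcal C=\{\nu\}$ and $T>\inf J$, shows that its minimizers form a nonempty compact set. The law in Lemma~\ref{lem:alt} has $\KL(\nu,Q)\le J(a)-\log(1-\eta)$, so $D(\nu)\le\min J$.

Conversely, if $\gamma^2(Q)>r$, then $Qh_a<\ell$ for some $a$. This $a$ lies in $A$ and has $Qe^{\psi_a}\le1$. By Jensen's inequality, $\KL(\nu,Q)\ge\nu\psi_a-\log Qe^{\psi_a}\ge J(a)$.
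\end{proof}

\section{Proof of Theorem~\ref{th:regret}(b)}\label{app:dep}

Let $\underline D=\inf_{P\in\mathcal C}D(P)$. By Lemma~\ref{lem:dual}, \eqref{eq:theta} and Jensen's inequality, $\theta\le\underline D<\infty$. Take $A_0$ from Lemma~\ref{lem:loc} with $T=\underline D$. Fix a small $\eta>0$ and a point $a\in A_0$.

The function $P\log f_{a,\lambda}$ is affine in $P$ on the convex set $\mathcal C$. It is concave and continuous in $\lambda$ on the compact interval $[0,1-\eta]$. Under these conditions the minimax theorem \cite{Fan} lets us exchange $\inf_P$ and $\max_\lambda$. By \eqref{eq:shrink} and Lemma~\ref{lem:dual}, one $\lambda\le1-\eta$ therefore satisfies
\[
P\log f_{a,\lambda}\ge\underline D+\log(1-\eta)\qquad\text{for all }P\in\mathcal C .
\]
Let $\chi$ be the minimum of a constant $M$ and $\inf\{\log f_{a',\lambda}:a'\in A_0,\ |a'-a|<\rho\}$. It takes values in $[\log\eta,M]$. By \eqref{eq:lip} and $(\log f-M)_+\le e^{-M}f$,
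\[
\chi(x)\ge\log f_{a,\lambda}(x)-C(\rho/\eta+e^{-M})(1+x^2).
\]
For small $\rho$ and large $M$ we get $P\chi\ge\underline D+\log(1-\eta)-\eta$ for all $P\in\mathcal C$.

Cover $A_0$ by finitely many such neighborhoods and apply Azuma--Hoeffding to each $\chi$. Together with Lemma~\ref{lem:loc}, this gives $\Pp(Z_s<sD_\eta)\le Ce^{-cs}$, where $D_\eta=\underline D+\log(1-\eta)-2\eta$. By \eqref{eq:red}, $\E s_i(n)\le(1+o(1))b/D_\eta$. Let $\eta\to0$. \qed

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

In this appendix and the next, $D=D(\nu)$, and $A_0$ is given by Lemma~\ref{lem:loc} with $T=2D$. Thus $A^*\subset A_0$. Let $S_s(a)=\sum_{j\le s}\psi_a(X_j)$. By Lemma~\ref{lem:psi} and Chernoff's bound, uniformly in $a\in A_0$,
\begin{equation}\label{eq:chern}
\Pp\big(|S_s(a)-sJ(a)|\ge sD/2\big)\le2e^{-cs}.
\end{equation}
For a finite nonempty $F\subset A_0$, put $U_s=\min_{a\in F}S_s(a)$.

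\begin{lemma}\label{lem:low}
Let all arms have finite fourth moments, let $\pi$ be regular, and fix $C_0>0$. There is $C_1>0$ such that the following holds for large $n$. If distinct points of $F\cup\{0\}$ are at least $b^{-3}$ apart, then
\[
\E_\pi s_i(n)\ge\sum_{0\le s\le C_0b}\Pp(U_s\le b-C_1\log b)-1 .
\]
\end{lemma}
\begin{proof}
For $a\in F$, replace the law of arm $i$ by the law $Q$ of Lemma~\ref{lem:alt} with $\eta=1/b$. Arm $i$ becomes the only optimal arm, and the new instance has $\Xi=O(b^{12})$, uniformly in $a$. By \eqref{eq:regular}, $\E_Q[n-s_i(n)]\le b^{C_2}$ for a constant $C_2$. Hence $\Pp_Q(s_i(n)\le s)\le2b^{C_2}/n$ for $s\le C_0b\le n/2$.

Draw all reward sequences in advance. The event $\{s_i(n)\le s\}$ is determined by $X_1,\dots,X_s$, the rewards of the other arms and the randomization of $\pi$. Since $Q^{\otimes s}\ge(1-\eta)^se^{-S_s(a)}\nu^{\otimes s}$,
\[
\Pp\big(s_i(n)\le s,\ S_s(a)\le b-C_1\log b\big)\le(1-\eta)^{-s}\,nb^{-C_1}\,\Pp_Q(s_i(n)\le s)=O(b^{C_2-C_1}).
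\]
Take $C_1=C_2+5$. As $|F|=O(b^3)$, a union bound gives
\[
\Pp(s_i(n)>s)\ge\Pp(U_s\le b-C_1\log b)-O(b^{-2}).
\]
Summing over $s\le C_0b$ proves the lemma.
\end{proof}

We now bound the pulls of \alg\ by the same sum. It is enough to treat large $n$. Let $C_0=7/\theta$. Let $F$ be a maximal $b^{-3}$-separated subset of $A_0$, chosen to contain $0$ if $0\in A_0$. Lemma~\ref{lem:low} applies to this $F$.

\textbf{Step 1: truncation.} By \eqref{eq:tail}, the terms of \eqref{eq:red} with $s>C_0b$ sum to $O(1)$. Hence
\begin{equation}\label{eq:step1}
\E_{\alg}\,s_i(n)\le\sum_{s\le C_0b}\Pp(Z_s\le b+4\log b)+O(1).
\end{equation}

\textbf{Step 2: passing to $F$.} Let $\eta=1/b$ and let $C$ be the constant in \eqref{eq:lip}. With probability $1-O(1/b)$ we have $C(1+X_j^2)\le b^2$ for all $j\le C_0b$. Given $a\in A_0$, choose $a'\in F$ within $b^{-3}$ of $a$. On this event, \eqref{eq:lip} and \eqref{eq:shrink} give
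\[
f_{a,(1-\eta)\lambda_{a'}}(X_j)\ge\eta+(1-\eta)\big(e^{\psi_{a'}(X_j)}-\eta\big)\ge(1-\eta)e^{\psi_{a'}(X_j)} .
\]
So $Z_s^a\ge U_s-2C_0$ for all $a\in A_0$ and $s\le C_0b$.

By continuity of $J$, the set $F$ contains a point with $J\le3D/2$. By \eqref{eq:chern} and Lemma~\ref{lem:loc}, with probability at least $1-Ce^{-cs}$ we have $U_s\le2Ds\le\inf_{a\in A\setminus A_0}Z_s^a$. Therefore $\sum_{s\le C_0b}\Pp(Z_s<U_s-2C_0)=O(1)$, and \eqref{eq:step1} becomes
\begin{equation}\label{eq:step2}
\E_{\alg}\,s_i(n)\le\sum_{s\le C_0b}\Pp(U_s\le b+5\log b)+O(1).
\end{equation}

\textbf{Step 3: moving the threshold.} We have $U_{s+k}\ge U_s+U_k'$, where $U_k'$ is the copy of $U_k$ built from $X_{s+1},\dots,X_{s+k}$. By \eqref{eq:chern} and $J\ge D$, we have $\Pp(U_k\le kD/2)\le2|F|e^{-ck}$. Since $|F|=O(b^3)$, we can choose $k=O(\log b)$ so that this probability is at most $1/b$ and $kD/2\ge(C_1+5)\log b$. Then
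\[
\Pp(U_{s+k}\le b+5\log b)\le\Pp(U_s\le b-C_1\log b)+1/b .
\]
Bound the first $k$ terms of \eqref{eq:step2} by $1$ and the others by this inequality. Lemma~\ref{lem:low} gives $\E_{\alg}\,s_i(n)\le\E_\pi s_i(n)+k+O(1)$, and $k=O(\log\log n)$. \qed

\section{Proof of Theorem~\ref{th:exp}}\label{app:exp}

Write $\G_sf=s^{-1/2}\sum_{j\le s}(f(X_j)-\nu f)$, and $\|\cdot\|_4$ for the $L^4(\Pp)$ norm.

\begin{lemma}\label{lem:count}
Let $W_s$ be random variables with $\sup_s\|W_s\|_4<\infty$, and let $W$ be integrable. Suppose that $\limsup_s\Pp(W_s\ge x)\le\Pp(W\ge x)$ for all $x$. Then, as $z\to\infty$,
\[
\sum_{s\ge1}\Pp(sD-\sqrt s\,W_s\le z)\le\frac zD+\frac{\E W}{D^{3/2}}\sqrt z+o(\sqrt z).
\]
Equality holds if $W_s\to W$ in law.
\end{lemma}
\begin{proof}
Let $p_s$ be the summand, and put $p_s=1$ for $s\le0$. Let $s_0=z/D$ and $s(x)=\lceil s_0+x\sqrt{s_0}/D\rceil$. Then
\[
\sum_{s\ge1}p_s-s_0=\frac{\sqrt{s_0}}D\int_\R\big(p_{s(x)}-\mathbf 1_{x<0}\big)\,dx .
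\]
For large $z$ and $|x|\ge1$, the number $s(x)D-z$ has the sign of $x$ and modulus at least $|x|\sqrt{s_0}/2$. Also $s(x)\le2s_0|x|$. The integrand vanishes if $s(x)\le0$. Otherwise Markov's inequality bounds its modulus by $Cs(x)^2/(s(x)D-z)^4\le C/x^2$.

For fixed $x$ we have $(s(x)D-z)/\sqrt{s(x)}\to x$, so $\limsup p_{s(x)}\le\Pp(W\ge x)$. Apply the reverse Fatou lemma and $\int(\Pp(W\ge x)-\mathbf 1_{x<0})dx=\E W$. Under convergence in law, use dominated convergence instead.
\end{proof}

\begin{lemma}\label{lem:osc}
For $p>0$, let $\omega_s(p)$ be the supremum of $|\G_s\mathbf 1_E|$ over intervals $E$ with $\nu(E)\le p$. Then $\|\omega_s(p)\|_4\le C(p+1/s)^{1/4}$.
\end{lemma}
\begin{proof}
We may assume $p\le1$ and, by the quantile transform, that $\nu$ is uniform on $[0,1]$. Cut $[0,1]$ into $N=\lceil2/p\rceil$ equal cells. An interval of length at most $p$ meets at most five cells. The process $\G_s\mathbf 1_{[0,t]}/(1-t)$ is a martingale in $t$. Doob's inequality and the fourth central moment of the binomial law give
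\[
\E\sup_{t\le1/N}|\G_s\mathbf 1_{[0,t]}|^4\le C\big(N^{-2}+(Ns)^{-1}\big).
\]
By symmetry, a bound of this form holds for the supremum over the subintervals of any cell. Sum over the $N$ cells.
\end{proof}

\textbf{Part (a), Step 1: clipping.} For $s\ge2$, let $\bar\psi_a$ be $\psi_a$ clipped to $[-\log s,\log s]$. By \eqref{eq:shrink}, $f_{a,(1-1/s)\lambda_a}\ge(1-1/s)e^{\bar\psi_a}$. Also $\nu\bar\psi_a\ge J(a)-\nu e^{\psi_a}/s$. Hence
\[
Z_s^a\ge sJ(a)+\sqrt s\,\G_s\bar\psi_a-C\qquad(a\in A_0).
\]
By Lemma~\ref{lem:loc}, with probability at least $1-Ce^{-cs}$ we then have $Z_s-\log(s+1)\ge sD-\sqrt s\,W_s$, where
\[
W_s=\max\Big\{-D\sqrt s,\ \sup_{a\in A_0}\big[-\G_s\bar\psi_a-\sqrt s\,(J(a)-D)\big]\Big\}+\frac{C\log(s+1)}{\sqrt s}.
\]
Set $W_1=0$. By \eqref{eq:red},
\begin{equation}\label{eq:up}
\E_{\alg}\,s_i(n)\le\sum_{s\ge1}\Pp(sD-\sqrt s\,W_s\le\beta_n)+O(1).
\end{equation}

\textbf{Step 2: moments.} The function $f_{a,\lambda}$ is convex in $x$, so $E_{a,t}=\{\psi_a\le t\}$ is an interval. Moreover
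\begin{equation}\label{eq:layer}
\G_s\bar\psi_a=-\int_{-\log s}^{\log s}\G_s\mathbf 1_{E_{a,t}}\,dt .
\end{equation}
By Lemma~\ref{lem:psi}, either $E_{a,t}$ or its complement has mass at most $Ce^{-|t|}$, uniformly in $a\in A_0$. The complement consists of at most two intervals, so $|\G_s\mathbf 1_{E_{a,t}}|\le2\omega_s(Ce^{-|t|})$. Minkowski's inequality and Lemma~\ref{lem:osc} give
\begin{equation}\label{eq:sup}
\Big\|\sup_{a\in A_0}|\G_s\bar\psi_a|\Big\|_4\le C\int_{-\log s}^{\log s}(e^{-|t|/4}+s^{-1/4})\,dt\le C .
\end{equation}
Since $J\ge D$, with equality on $A^*\subset A_0$, it follows that $\sup_s\|W_s\|_4<\infty$.

For each $a$ we have $\G_s(\bar\psi_a-\psi_a)\to0$ in $L^2$. So for finite $F\subset A^*$, the central limit theorem gives $\max_F(-\G_s\bar\psi_a)\to\max_FG_a$ in law. With \eqref{eq:sup}, this shows $w(\nu)<\infty$. Let $W$ be the supremum of $G_a$ over a countable dense subset $A'$ of $A^*$. By monotone convergence, $W$ is integrable and $\E W\le w(\nu)$.

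\textbf{Step 3: equicontinuity.} Suppose $a,a'\in A_0$ and $\nu|\psi_a-\psi_{a'}|<\rho^2$. We have $\int\nu(E_{a,t}\triangle E_{a',t})\,dt=\nu|\psi_a-\psi_{a'}|$. So the symmetric difference has mass at most $\rho$, except for $t$ in a set of length at most $\rho$. The two set differences together consist of at most two intervals. By \eqref{eq:layer} and the bound after it,
\[
|\G_s(\bar\psi_a-\bar\psi_{a'})|\le R_s(\rho):=2\rho\,\omega_s(1)+4\int_{-\log s}^{\log s}\omega_s\big(\min\{\rho,Ce^{-|t|}\}\big)\,dt .
\]
By Lemma~\ref{lem:osc} and dominated convergence, $\lim_{\rho\to0}\limsup_s\|R_s(\rho)\|_4=0$.

\textbf{Step 4: conclusion.} By compactness and Lemma~\ref{lem:psi}, there is a finite $F\subset A'$ such that the relatively open set $\{a\in A_0:\min_{a'\in F}\nu|\psi_a-\psi_{a'}|<\rho^2\}$ contains $A^*$. On the rest of $A_0$, the difference $J-D$ is bounded below by a positive constant. By \eqref{eq:sup}, with probability tending to one neither that part of $A_0$ nor the term $-D\sqrt s$ affects $W_s$. In that case
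\[
W_s\le\max_{a\in F}(-\G_s\bar\psi_a)+R_s(\rho)+o(1).
\]
So for every $\varepsilon>0$,
\[
\limsup_s\Pp(W_s\ge x)\le\Pp(W\ge x-2\varepsilon)+\varepsilon^{-4}\limsup_s\|R_s(\rho)\|_4^4 .
\]
Let $\rho\to0$ and then $\varepsilon\to0$. Lemma~\ref{lem:count} now applies to \eqref{eq:up} with $z=\beta_n=b+O(\log b)$. This proves (a).

\textbf{Part (b).} Fix a finite $F\subset A^*$ and apply Lemma~\ref{lem:low} with $C_0=2/D$. By \eqref{eq:chern}, extending its sum to all $s$ adds only $O(1)$. We have $U_s=sD-\sqrt s\,W_s'$, where $W_s'=\max_F(-\G_s\psi_a)$. These variables have bounded fourth moments and converge in law to $\max_FG_a$. Lemma~\ref{lem:count} with $z=b-C_1\log b$ gives
\[
\liminf_{n\to\infty}\frac{\E_\pi s_i(n)-b/D}{\sqrt b}\ge\frac{\E\max_FG_a}{D^{3/2}} .
\]
Take the supremum over $F$. \qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

We have $\gamma^2(P_t)=(1+t)^2/(2/45+t(1-t))$, so $\gamma^2(P_t)-9$ has the sign of $(t-0.1)(t-0.6)$. Thus arm 2 is sub-optimal, $r=9$ and $\ell=1/10$. Write $\nu=\nu_2$. The choice of $p$ gives $\mathrm{kl}(p,0.1)=\mathrm{kl}(p,0.6)=:d$.

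We claim that $\nu e^{-\psi_a}=1$ for every $a\in A^*$. Otherwise \eqref{eq:foc} gives $\lambda_a=1$ and $\nu(1/q_a)<1$. Then $q_a$ vanishes at neither endpoint of $I$, so $x_a$ is interior and $1<a<2$. The strict inequality persists near $a$, so the maximizer in $\lambda$ equals $1$ there too. In that neighborhood
\[
J(a)=\nu\log(1-aX)^2-\log(\ell-La^2).
\]
Since $|1/X-a|<1$ and $a<2$,
\[
J''(a)=-2\,\nu\big[(1/X-a)^{-2}\big]+\frac{2L(\ell+La^2)}{(\ell-La^2)^2}\le-2+\frac{26}{25}<0 .
\]
This is impossible at a minimizer, which proves the claim.

So for $a\in A^*$, the measure $e^{-\psi_a}\nu$ is a probability law $P_t$, and $P_th_a=\ell$ by \eqref{eq:foc}. By \eqref{eq:var}, $\gamma^2(P_t)\ge9$, so $t\notin(0.1,0.6)$. Hence $D(\nu)=\mathrm{kl}(p,t)\ge d$, with equality only if $t\in\{0.1,0.6\}$.

Conversely, let $t\in\{0.1,0.6\}$ and let $a$ minimize $P_th_a$. As in Appendix~\ref{app:bound}, $a\in A$ and $P_te^{\psi_a}=1$. Therefore $d-J(a)=\KL(\nu,e^{\psi_a}P_t)\ge0$. Since $J(a)\ge D(\nu)\ge d$, we get $D(\nu)=d$, $a\in A^*$ and $\psi_a=\log(d\nu/dP_t)$.

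Up to $\nu$-null sets, $\{\psi_a:a\in A^*\}$ thus consists of exactly these two log-likelihood ratios. Their difference takes the values $\log6$ and $-\log(9/4)$, so its standard deviation is $\sqrt{p(1-p)}\log(27/2)$. For a centered Gaussian pair, $\E\max(G,G')=\mathrm{sd}(G-G')/\sqrt{2\pi}$. This gives the stated value of $w(\nu_2)$. \qed

\end{document}
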